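# The Price of Pipeline Depth: Tight Theory for PipeDream

Claude

*Autonomous unpublished manuscript*

## Abstract

Pipeline parallelism spreads a large model over $S$ devices, and PipeDream (PD) keeps them busy by computing gradients on stale weights. Ilin and Richtárik (2026) analyzed a randomized model of this method, RPD, assuming bounded gradients. After $K$ block updates with delay $\delta$, their staleness term is $\delta^2/K$, which becomes $S^4/K$ at the delay of PD.

Our first result reduces these terms to $\delta/K$ and $S^2/K$, needs only bounded variance, and covers the deterministic PD schedule itself. Our second result determines the worst-case rate of both methods, up to absolute constants, for arbitrary stage-wise smoothness constants $L_s$ and delays $\tau_s$. The rate is governed by $\Lambda=\max_{r,s}(1+\tau_s)\sqrt{L_rL_s}$, so the delay of one stage interacts with the curvature of another. As a consequence, stepsizes inversely proportional to the stage delays are safe for convex objectives but can diverge on nonconvex ones. Our third result is a partial flushing method that avoids this interaction. Its depth term is within a logarithm of optimal and can be smaller than that of PD by a factor of order $\sqrt S/\log S$.

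## 1 Introduction

When a network does not fit on one accelerator, its layers are divided into $S$ stages and microbatches are streamed through them. Waiting for each microbatch to return leaves most of the hardware idle. PipeDream (Harlap et al., 2018) avoids the wait with a one-forward-one-backward (1F1B) schedule. In exchange, each gradient is evaluated at a model whose blocks have different ages.

Ilin and Richtárik (2026) studied the cost of this staleness through Randomized PipeDream (RPD), which updates one random stage per iteration. For an $L$-smooth objective with initial gap $\Delta_0$, block gradients bounded by $G$, delays at most $\delta$, and stepsize $\gamma\le1/L$, their main theorem states
$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(w_k)\|^2\le\frac{2S\Delta_0}{\gamma K}+\gamma SLG^2+\gamma^2L^2\delta^2G^2. \tag{1}
$$
They showed that PD corresponds to $\delta\approx S^2$, which gives the tuned rate $O(S/\sqrt K+S^4/K)$. They left a direct analysis of the deterministic schedule open.

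We improve (1) to a tight bound and identify what limits deep pipelines.

1. **A sharper theorem for RPD and PD.** Let $T=K/S$, and let $\sigma^2$ bound the gradient variance. Both methods attain
$$O\Big(\frac{\Lambda\Delta_0}{T}+\sigma\sqrt{\frac{L\Delta_0}{T}}\Big).$$
Under the hypotheses of (1), this is $O(S/\sqrt K+(S+\delta)/K)$ (Theorems 4.1 and 4.2).

2. **Matching lower bounds.** For every profile of smoothness constants and delays, no constant stepsize improves this rate. Above a constant multiple of $1/\Lambda$, the loss of PD can be unbounded on a function of two variables (Theorems 5.1 and 5.2). This also characterizes the safe stage-wise stepsizes up to a constant factor.

3. **A better use of the pipeline.** Flushing a random suffix of the stages achieves the optimal noise term. Its depth term is within a factor $O(1+\log S)$ of a lower bound for all zero-respecting methods on the 1F1B timeline (Theorems 5.5 and 6.1).

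### 1.1 Notation

Appendix A lists the recurring symbols. We write $a_+=\max\{a,0\}$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

## 2 Related Work

**Pipeline-parallel training.** GPipe (Huang et al., 2019) flushes the whole pipeline before each update, whereas PD never flushes. PipeMare (Yang et al., 2021) uses a quadratic model to motivate stepsizes inversely proportional to the stage delays in a related pipeline. Jung et al. (2026) analyze Adam-type updates with stage-dependent delays.

The closest result on the deterministic schedule is due to Maranjyan et al. (2026). They treat conditional-gradient updates under a Kurdyka–Łojasiewicz condition and obtain a schedule term proportional to $LS$. We treat the SGD update without such a condition. Our coefficient $\Lambda$ ranges from $L$ to $LS$, and we prove that it is necessary.

**Stale gradients and unequal delays.** Lian et al. (2015) analyzed nonconvex asynchronous SGD. When the whole gradient is delayed, a lower-order term linear in the delay was obtained by Arjevani et al. (2020) for quadratics and by Stich and Karimireddy (2020) for smooth objectives. We borrow from the latter the separation of the stale displacement into drift and noise. When all $L_s$ are equal, our upper bounds extend their rate to stage-wise, adaptively chosen reads.

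For unequal delays and exact gradients, Ubl and Hale (2022) give a sufficient stepsize condition that sums over blocks, without a rate or a converse. In congestion control, Johari and Tan (2001) and Massoulié (2002) study local stability when each gain is limited only by its own delay. Proposition 5.3 is a convex analogue of that principle, and Theorem 5.1 shows that it fails without convexity.

**Lower bounds and partial updates.** Building an objective around a prescribed trajectory is a known technique (Drori and Shamir, 2020). To our knowledge, the two-stage constructions in Appendix C are new. Theorem 5.5 applies the hard instances of Carmon et al. (2020) and Arjevani et al. (2023) through a depth argument of the kind used by Woodworth et al. (2018) and Colin et al. (2019). Updating random nested sets of layers comes from randomized progressive training (Szlendak et al., 2024; Gruntkowska et al., 2025). We use it to shorten pipeline flushes.

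## 3 Background: What Does a Pipeline Compute?

The objective is $f=\frac1M\sum_{m=1}^Mf_m$ with differentiable components. The parameters $w=(w^{(1)},\dots,w^{(S)})$ consist of one block per stage. Given $L_1,\dots,L_S>0$, set
$$L=\max_sL_s,\qquad \|u\|_{\mathbf L}^2=\sum_sL_s\|u^{(s)}\|^2,\qquad\|u\|_*^2=\sum_s\|u^{(s)}\|^2/L_s.$$

**Assumption 3.1 (Stage-wise smoothness).** The gap $\Delta_0=f(w_0)-\inf f$ is finite, and $\|\nabla f(u)-\nabla f(v)\|_*\le\|u-v\|_{\mathbf L}$ for all $u,v$.

**Assumption 3.2 (Variance along the trajectory).** Almost surely, every point $z$ at which a gradient is computed satisfies $\frac1M\sum_m\|\nabla f_m(z)-\nabla f(z)\|^2\le\sigma^2$.

The hypotheses of (1) imply both assumptions, with $L_s\equiv L$ and $\sigma^2=SG^2$.

**PipeDream.** Microbatch $t=0,1,\dots$ uses an independent uniform index $m_t$. Write $F_t$ and $B_t$ for its forward and backward passes. Under 1F1B, stage $s$ executes
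$$F_0,\dots,F_{S-s},\ B_0,\ F_{S-s+1},\ B_1,\ F_{S-s+2},\dots$$
and updates its block after each backward pass. Let $w_t^{(s)}$ be that block after $t$ updates. Exactly $(t-S+s)_+$ updates precede $F_t$, and weight stashing makes $B_t$ use the same weights as $F_t$. This gives the known recursion (Harlap et al., 2018)
$$
w_{t+1}=w_t-\gamma\nabla f_{m_t}(z_t),\qquad z_t^{(s)}=w^{(s)}_{(t-\tau_s)_+},\qquad\tau_s=S-s. \tag{2}
$$
The vector $w_t$ is the model obtained by admitting $t$ microbatches and letting them finish.

**A common clock.** One microbatch produces $S$ block updates. We therefore express a budget of $K$ block updates as $T=K/S$, and a delay of $\delta_s$ block updates as $\tau_s=\delta_s/S$.

## 4 Randomized PipeDream: A Tight Theory

We allow each stage its own delay bound. Taking $\delta_s\equiv\delta$ recovers the method of Ilin and Richtárik.

> **Algorithm 1 (RPD).** For $k=0,1,\dots$:
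> 1. For each $s$, choose $j_k^{(s)}\in\{(k-\delta_s)_+,\dots,k\}$, possibly depending on the entire past. Set $z_k^{(s)}=w^{(s)}_{j_k^{(s)}}$.
> 2. Draw a stage $s_k$ and a component $m_k$ uniformly and independently.
> 3. Subtract $\gamma\nabla_{w^{(s_k)}}f_{m_k}(z_k)$ from block $s_k$ of $w_k$ to obtain $w_{k+1}$.

Let $\mathcal E$ denote the left side of (1) for RPD, and $\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2$ for PD. For both methods, define
$$
\Lambda=\max_s\,(1+\tau_s)\sqrt{LL_s},\qquad\text{so that}\qquad L\le\Lambda\le L(1+\tau_{\max}). \tag{3}
$$

Two observations improve on (1). The noise accumulated since a stale read is a martingale, so Doob's inequality controls it even when the read is chosen adaptively. The remaining drift is absorbed by the descent term $-\|\nabla f(z_k)\|^2$, which the proof of (1) discards.

**Theorem 4.1 (Convergence of RPD).** *Under Assumptions 3.1 and 3.2, for $0<\gamma\le1/(5\Lambda)$ and every $K\ge1$,*
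$$
\mathcal E\le\frac{2S\Delta_0}{\gamma K}+5\gamma L\sigma^2. \tag{4}
$$
*Under the hypotheses of (1), every $\gamma>0$ also satisfies*
$$
\mathcal E\le\frac{2S\Delta_0}{\gamma K}+\gamma SLG^2+18\gamma^2L^2\delta G^2+\Big(\frac{2\gamma^2L^2\delta^2}{S}-S\Big)_+G^2. \tag{5}
$$

Appendix B contains the proof. In (4), delay affects only the admissible stepsize. Choosing $\gamma=\min\{1/(5\Lambda),\sqrt{2\Delta_0/(5L\sigma^2T)}\}$ gives
$$
\mathcal E\le\frac{10\Lambda\Delta_0}{T}+7\sigma\sqrt{\frac{L\Delta_0}{T}}. \tag{6}
$$
Under the hypotheses of (1), this reads
$$
\mathcal E\le\frac{10(S+\delta)L\Delta_0}{K}+7SG\sqrt{\frac{L\Delta_0}{K}}. \tag{7}
$$
For $\delta\approx S^2$ and fixed $L,\Delta_0,G$, bound (1) needs $K\gtrsim S^6$ before the delay becomes negligible. Bound (7) needs $K\gtrsim S^2$.

**The deterministic schedule.** The same proof applies directly to (2).

**Theorem 4.2 (Convergence of PD).** *Under Assumptions 3.1 and 3.2, PD satisfies (4) and (6) for the same stepsizes, with $K=ST$ and $\tau_s=S-s$. The conclusion extends to every fixed, in-order, weight-stashing schedule in which stage $s$ has at most $1+\tau_s$ microbatches in flight, with $\Lambda$ computed from those $\tau_s$.*

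The extension covers the greedy startup in the simulator of Ilin and Richtárik, with $\tau_s=S-1$. For $L_s\equiv L$, either startup gives the rate $O(\sigma\sqrt{S/K}+S^2/K)$.

## 5 Exact Scaling Limits of PipeDream

One might expect each stage to be limited only by its own curvature and delay. That would replace $\Lambda$ by
$$\Lambda_{\rm low}=\max_s\,(1+\tau_s)L_s.$$
The next two theorems, proved in Appendix C, show that the geometric mean in (3) is necessary.

**Theorem 5.1 (Divergence above the threshold).** *There is an absolute constant $C$ with the following property. For all $S$, $(L_s)$ and $\gamma\ge C/\Lambda$, some function of at most two scalar variables satisfies Assumption 3.1, and PD with exact gradients obeys*
$$\limsup_{t\to\infty}f(w_t)=+\infty,\qquad\mathcal E\ge\frac{c\Lambda\Delta_0}{S^2}>0\quad\text{for all }T\ge S^2.$$

In the main construction, a coordinate in the stage of largest curvature moves at constant speed and makes a delayed coordinate oscillate. The oscillation is read half a period late, with its sign reversed. This stale value pushes the first coordinate uphill indefinitely.

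**Theorem 5.2 (Tightness for RPD and PD).** *Fix either method, any $S$ and $(L_s)$, and, for RPD, any $(\delta_s)$. Let $\Delta>0$, $\sigma\ge0$ and $T\ge\max\{(1+\tau_{\max})^2,\sigma^2/(L\Delta)\}$. For every $\gamma>0$ there is a problem satisfying Assumptions 3.1 and 3.2 with $\Delta_0\le\Delta$, together with an admissible read rule in the case of RPD, such that*
$$\mathcal E\ge c\Big(\frac{\Lambda\Delta}{T}+\sigma\sqrt{\frac{L\Delta}{T}}\Big).$$

Remark C.4 shows that (7) is also tight within the bounded-gradient class of (1), provided $G^2\ge2L\Delta$.

**The role of nonconvexity.** For convex objectives, $\Lambda_{\rm low}$ does suffice for stability.

**Proposition 5.3 (Convex objectives).** *Let $f$ be convex, attain its minimum, and satisfy Assumption 3.1. If $0<\gamma\le1/\Lambda_{\rm low}$, then PD with exact gradients has $\nabla f(w_t)\to0$.*

**Corollary 5.4 (Stage-wise stepsizes).** *Run PD with exact gradients and stepsize $\gamma_s>0$ at stage $s$, and put $\theta=L\max_{r,s}(1+\tau_s)\sqrt{\gamma_r\gamma_s}$.*

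- *If $\theta\le1/5$, then $\nabla f(w_t)\to0$ for every lower bounded $L$-smooth $f$.*
- *If $\theta\ge C$, then the loss is unbounded for some such $f$.*
- *If $L\max_s(1+\tau_s)\gamma_s\le1$, then $\nabla f(w_t)\to0$ for every convex $L$-smooth $f$ with a minimizer.*

Both proofs are in Appendix D. For fixed $a\in(0,1]$, the inverse-delay rule $\gamma_s=a/(L(1+\tau_s))$ is therefore safe on convex problems at every depth. However, it has $\theta=a\sqrt S$, so it fails on some nonconvex problem once $S\ge(C/a)^2$. The inverse-square rule $\gamma_s=1/(5L(1+\tau_s)^2)$ is safe at every depth.

**Limits for other update rules.** A *zero-respecting 1F1B method* starts at $0$ and obtains a stochastic gradient $g_t$ at a point $z_t$ in each slot $t<T$. A coordinate of $z_t^{(s)}$ may be nonzero only if it was nonzero in some $g_i$ with $i<t-\tau_s$. These are the gradients that stage $s$ has received. A coordinate of the output $\hat w$ may be nonzero only if it was nonzero in some $g_t$. The definition allows momentum, accumulation, weight prediction and flushing.

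The next theorem allows any unbiased gradient oracle with variance at most $\sigma^2$. The proofs of Theorems 4.2 and 6.1 hold unchanged for such oracles.

**Theorem 5.5 (Lower bound on the 1F1B timeline).** *Let $T\ge\max\{S,\sigma^2/(L\Delta)\}$. For every zero-respecting 1F1B method, there are such an oracle and a function satisfying Assumption 3.1 with $\Delta_0\le\Delta$ for which*
$$\mathbb E\|\nabla f(\hat w)\|^2\ge c\Big(\frac{\Lambda_{\rm low}\Delta}{T}+\sigma\sqrt{\frac{L\Delta}{T}}\Big).$$

See Appendix E. When $L_s\equiv L$, we have $\Lambda=\Lambda_{\rm low}=LS$, so PD with a uniformly random output iterate is optimal in this class. For unequal constants, $\Lambda/\Lambda_{\rm low}$ can be as large as $\sqrt S$.

## 6 Partial Flushing as an Alternative

A full flush removes staleness but costs $S-1$ empty slots. If only stages $a,\dots,S$ are updated, then $S-a$ empty slots suffice. We choose $a$ at random, using
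$$q_s=\frac1L\max_{r\le s}L_r,\qquad\Lambda_{\rm PF}=L\sum_{s=1}^Sq_s.$$

> **Algorithm 2 (Partial flushing, PF).** Set $u_0=w_0$. In round $i=0,1,\dots$:
> 1. Draw $a_i\in\{1,\dots,S\}$ independently, with $\mathbb P(a_i\le s)=q_s$.
> 2. Stream $b$ microbatches at $u_i$, and let $\bar g_i$ be their mean gradient.
> 3. Set $u_{i+1}^{(s)}=u_i^{(s)}-\bar g_i^{(s)}/(Lq_s)$ for $s\ge a_i$. Leave the other blocks unchanged.
> 4. Leave the next $S-a_i$ slots empty.

To meet a fixed budget of $T$ slots, draw the $a_i$ and a uniform index $I\in\{0,\dots,T\}$ before training. Redraw all of them until rounds $0,\dots,I-1$ fit within $T$ slots. Run those rounds and return $\hat w=u_I$.

**Theorem 6.1 (Convergence of PF).** *Under Assumptions 3.1 and 3.2, PF with $b=1+\lfloor\sigma\sqrt{T/(2L\Delta_0)}\rfloor$ satisfies*
$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{2\Lambda_{\rm PF}\Delta_0}{T}+3\sigma\sqrt{\frac{L\Delta_0}{T}}.$$
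*Started at $0$, it is a zero-respecting 1F1B method. Moreover,*
$$\Lambda_{\rm low}\le\Lambda_{\rm PF}\le\min\{(1+\ln S)\Lambda_{\rm low},\,2\Lambda\}.$$

The proof is in Appendix F.

**When does flushing help?** Table 1 compares the depth terms. The PF guarantee is never worse in order than the worst-case rate of PD. It can be much better when the early stages have smaller smoothness constants than the late ones.

| Result | $L_s\equiv L$ | $L_s=\frac{L}{S-s+1}$ | $L_s=\frac{L}{(S-s+1)^2}$ |
|---|---|---|---|
| Tuned rate of Ilin and Richtárik | $S^3$ | $S^3$ | $S^3$ |
| Linear bound in the largest delay | $S$ | $S$ | $S$ |
| PD, tight (Theorems 4.2 and 5.2) | $S$ | $\sqrt S$ | $1$ |
| PF (Theorem 6.1) | $S$ | $\log S$ | $1$ |
| Lower bound (Theorem 5.5) | $S$ | $1$ | $1$ |

*Table 1: Order of the coefficient of $L\Delta_0/T$, where $T=K/S$ for RPD and PD.*

## 7 Conclusion

We determined the worst-case constant-stepsize rate of RPD and of deterministic PD. Under ordinary smoothness, depth costs $S^2/K$, and no zero-respecting method on the same timeline does better. Under stage-wise smoothness, PD pays for the geometric mean of two curvatures, a cost that partial flushing avoids.

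These are worst-case results for independently sampled microbatches. We have not optimized the lower-bound constants or tested PF experimentally. The logarithmic gap between $\Lambda_{\rm PF}$ and $\Lambda_{\rm low}$ remains open.

## Appendix A. Table of Notation

| Symbol | Meaning |
|---|---|
| $S$, $K$, $T$ | Number of stages, block-update budget, budget in microbatch slots |
| $w_k$, $z_k$ | Iterate and stale read |
| $L_s$, $L$ | Smoothness constant of stage $s$, and the largest such constant |
| $\tau_s$ | $\delta_s/S$ for RPD, and $S-s$ for PD |
| $\mathcal E$ | Average expected squared gradient norm |
| $\Lambda$ | $\max_s(1+\tau_s)\sqrt{LL_s}$ |
| $\Lambda_{\rm low}$ | $\max_s(1+\tau_s)L_s$ |
| $\Lambda_{\rm PF}$ | $\sum_s\max_{r\le s}L_r$ |

## Appendix B. Convergence of RPD and PD

### B.1 A common form

Both methods take $N=T/p$ steps $w_{k+1}=w_k-\gamma g_k$, reading block $s$ from at most $\delta_s=\tau_s/p$ steps earlier.

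- For RPD, $p=1/S$ and $g_k$ is the sampled block gradient, padded with zeros.
- For PD, $p=1$ and $g_k=\nabla f_{m_k}(z_k)$. The other schedules in Theorem 4.2 have the same form, since between $(k-\tau_s)_+$ and $k$ backward passes precede $F_k$ at stage $s$.

Let $\mathcal F_k$ contain everything determined before the $k$-th sample, including $z_k$. With $v_k=\nabla f(z_k)$,
$$
\mathbb E[g_k\mid\mathcal F_k]=pv_k,\qquad\mathbb E[\|g_k\|^2\mid\mathcal F_k]\le p(\|v_k\|^2+\sigma^2). \tag{8}
$$
All second moments are finite by induction. Assumption 3.1 gives
$$
f(v)\le f(u)+\langle\nabla f(u),v-u\rangle+\tfrac12\|v-u\|_{\mathbf L}^2,\qquad
\|\nabla f(u)-\nabla f(v)\|^2\le L\|u-v\|_{\mathbf L}^2. \tag{9}
$$
Define
$$\rho=\gamma\max_s\tau_s\sqrt{LL_s},\qquad A=\sum_{k<N}\mathbb E\|v_k\|^2,\qquad V=\frac1p\sum_{k<N}\mathbb E\|g_k\|^2.$$
Let $A_s$ and $V_s$ be the contributions of block $s$ to $A$ and $V$.

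### B.2 Analysis

**Lemma B.1 (Total stale-read error).**
$$\sum_{k<N}\mathbb E\|\nabla f(w_k)-v_k\|^2\le2\rho^2A+18\gamma L\rho V.$$

*Proof.* Fix $k$ and $s$, and let $i=(k-\delta_s)_+$. The sums $Z_j=\sum_{t=i}^{j-1}(g_t^{(s)}-pv_t^{(s)})$, for $i\le j\le k$, form a martingale. Minkowski's inequality and Doob's $L^2$ inequality give
$$\mathbb E\max_j\|Z_k-Z_j\|^2\le(1+2)^2\,\mathbb E\|Z_k\|^2\le9\sum_{t=i}^{k-1}\mathbb E\|g_t^{(s)}\|^2.$$
Whichever index $j$ is read,
$$z_k^{(s)}-w_k^{(s)}=\gamma p\sum_{t=j}^{k-1}v_t^{(s)}+\gamma(Z_k-Z_j).$$
By Cauchy–Schwarz,
$$\mathbb E\|z_k^{(s)}-w_k^{(s)}\|^2\le2\gamma^2p^2\delta_s\sum_{t=i}^{k-1}\mathbb E\|v_t^{(s)}\|^2+18\gamma^2\sum_{t=i}^{k-1}\mathbb E\|g_t^{(s)}\|^2.$$
Each $t$ belongs to at most $\delta_s$ of these windows. The sum over $k$ is therefore at most $2\gamma^2\tau_s^2A_s+18\gamma^2\tau_sV_s$. Multiply by $LL_s$ and sum over $s$. The claim follows from (9) and $\gamma\tau_sL_s\le\gamma\tau_s\sqrt{LL_s}\le\rho$. ∎

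*Proof of Theorems 4.1 and 4.2.* By (8) and (9),
$$\mathbb Ef(w_{k+1})\le\mathbb Ef(w_k)-\gamma p\,\mathbb E\langle\nabla f(w_k),v_k\rangle+\frac{\gamma^2L}2\mathbb E\|g_k\|^2.$$
Apply $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, sum over $k$, and use Lemma B.1:
$$
N\mathcal E\le\frac{2\Delta_0}{\gamma p}-(1-2\rho^2)A+\gamma L(1+18\rho)V. \tag{10}
$$
If $\gamma\le1/(5\Lambda)$, then $\rho\le1/5$ and $\gamma L\le1/5$. Hence
$$2\rho^2+\gamma L(1+18\rho)\le\tfrac2{25}+\tfrac{23}{25}=1.$$
Substitute $V\le A+N\sigma^2$ into (10). The coefficient of $A$ is nonpositive and $1+18\rho\le5$, which proves (4). The stated stepsize gives (6), because $2\sqrt{10}<7$.

Under the hypotheses of (1), we have $A\le V\le KSG^2$ and $\rho=\gamma L\delta/S$. Inequality (10) holds for every $\gamma>0$, and these substitutions give (5). ∎

## Appendix C. Lower Bounds for RPD and PD

### C.1 Conventions

Choose $r$ with $L_r=L$ and $s$ attaining the maximum in (3). Write $\ell=L_s$ and $\tau=\tau_s$. The objectives below depend only on a coordinate $x$ of stage $r$ and a different coordinate $y$ of stage $s$. We allow $r=s$.

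A $C^2$ function satisfies the smoothness condition of Assumption 3.1 whenever
$$
\frac{|f_{xx}|}{L},\quad\frac{|f_{xy}|}{\sqrt{L\ell}},\quad\frac{|f_{yy}|}{\ell}\ \le\ \frac12, \tag{11}
$$
since its rescaled Hessian then has norm at most $1$.

With exact gradients, replacing $(f,w_0)$ by $(\lambda^2f(\cdot/\lambda),\lambda w_0)$ preserves smoothness and multiplies both $\mathcal E$ and $\Delta_0$ by $\lambda^2$. It therefore suffices to bound $\mathcal E/\Delta_0$.

Fix a smooth, compactly supported $\phi$ with $\phi(u)=u$ on $[-1,1]$, and put $\phi_R(u)=R\phi(u/R)$. Then $|\phi_R^{(i)}|=O(R^{1-i})$ for $i=0,1,2$. All $O(\cdot)$ constants are absolute and independent of $C$, which is chosen last.

If $\gamma\Lambda\ge C\ge16$ and $\gamma L<4$, then $1+\tau\ge\Lambda/L>C/4$. In that case,
$$
\tau\ge C/4-1\ge3,\qquad\gamma\tau\sqrt{L\ell}\ge C/2. \tag{12}
$$

### C.2 Large stepsizes for PD

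*Proof of Theorem 5.1.*

**Case 1: $\gamma L\ge4$.** Take $f=Lx^2/2$ and $x_0=1$. Recursion (2) gives $4|x_t|\le|x_{t+\tau_r}|+|x_{t+\tau_r+1}|$. Thus every nonzero $x_t$ is followed within $S$ steps by an iterate at least twice as large in absolute value. The loss is unbounded, and $\mathcal E\ge L^2/S\ge2\Lambda\Delta_0/S^2$.

**Case 2: $\gamma L<4$.** Define
$$Y(u)=\tau\sin^3\!\big(\pi(u-1)_+/\tau\big),\qquad D(u)=Y(u+1)-Y(u).$$
The function $Y$ is $C^2$, and $Y''$ is $O(\tau^{-2})$-Lipschitz. For $i=0,1,2$ we have $|Y^{(i)}|=O(\tau^{1-i})$ and $|D^{(i)}|=O(\tau^{-i})$. Set $R=\tau\sqrt{L/\ell}\ge\tau$ and
$$f(x,y)=\frac{h(x)-D(x)\phi_R(y)}{\gamma},\qquad h(x)=-x+\int_0^xD'(u)Y(u-\tau)\,du.$$
Start at $(0,0)$.

*Smoothness.* Differentiation gives
$$\gamma|f_{xx}|=O(R/\tau^2),\qquad\gamma|f_{xy}|=O(1/\tau),\qquad\gamma|f_{yy}|=O(1/R).$$
Each ratio in (11) is thus $O(1/(\gamma\tau\sqrt{L\ell}))$. By (12), condition (11) holds for large $C$.

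*Lower boundedness.* For $x\le\tau+1$ we have $h(x)=-x$. For $x\ge\tau+1$ we have $Y(x-\tau)=-Y(x)$, so
$$h'(x)=-1-Y'(x+1)Y(x)+Y'(x)Y(x).$$
This expression is $2\tau$-periodic, and its last term has mean zero. Using $4\sin^3\vartheta=3\sin\vartheta-\sin3\vartheta$, the mean of $h'$ over a period is
$$-1+\frac{\pi\tau}{32}\Big(9\sin\frac\pi\tau+3\sin\frac{3\pi}\tau\Big)\ge-1+\frac{18\pi}{32}>0.$$
Here we used $\tau\ge3$ and $\sin(\pi/\tau)\ge2/\tau$. Also, $|h'|\le1+\sup|D'|\sup|Y|=O(1)$. It follows that $\inf h\ge-O(\tau)$ and that $h(x)\to+\infty$ as $x\to+\infty$. Hence $\Delta_0=O(R/\gamma)$.

*The trajectory.* For $|y|\le R$,
$$\gamma f_x=-1+D'(x)\big(Y(x-\tau)-y\big),\qquad\gamma f_y=-D(x).$$
In particular, $f_x(0,0)\ne0$, so $\Delta_0>0$. We claim that
$$x_t=t,\qquad y_t=Y(t-\tau_r).$$
Suppose this holds up to time $t$. Since $Y$ vanishes on $(-\infty,1]$, the values read at time $t$ are $\hat x=(t-\tau_r)_+$ and $\hat y=Y(t-\tau-\tau_r)=Y(\hat x-\tau)$. The update therefore adds $1$ to $x$ and $D(\hat x)=D(t-\tau_r)$ to $y$, which proves the claim. Since $D\phi_R$ is bounded, $f(w_t)\to+\infty$.

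*The gradients.* We have $\|\nabla f(w_t)\|\ge|D(t)|/\gamma$. At the integer points of each period, $Y$ takes values above $\tau/2$ and below $-\tau/2$. Over any $2\tau$ consecutive positive integers, it follows that $\sum|D(t)|\ge\tau$, and so $\sum D(t)^2\ge\tau/2$.

If $T\ge S^2\ge4\tau$, then $\{1,\dots,T-1\}$ contains at least $T/(4\tau)$ disjoint periods. Thus $\mathcal E\ge1/(8\gamma^2)$. Using $\gamma L<4$,
$$\frac{\mathcal E}{\Delta_0}\ge\frac c{\gamma R}\ge\frac{c\sqrt{L\ell}}{4\tau}\ge\frac{c\Lambda}{4S^2}.\qquad∎$$

### C.3 Large stepsizes for RPD

**Lemma C.1.** *If $\gamma\Lambda\ge C$ and $T\ge(1+\tau_{\max})^2$, then some problem with exact gradients and some admissible read rule give $\mathcal E\ge c\Lambda\Delta_0/T>0$.*

*Proof.* If $\gamma L\ge4$, take $f=Lx^2/2$, $x_0=1$, and fresh reads. Then $|x_k|\ge1$, so $\mathcal E\ge2L\Delta_0\ge2\Lambda\Delta_0/T$.

Otherwise (12) holds. Put
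$$P=10^4,\qquad n=\lfloor\tau/(2P)\rfloor,\qquad\kappa=1/(\gamma n).$$
Taking $C$ large makes $n$ as large as needed and gives $\kappa/\sqrt{L\ell}=O(1/C)$.

Divide the iterations into segments of length $nS$. Let $\mathcal G$ be the event that, in each of the first $Pn$ segments, each of the stages $r,s$ is sampled between $n/2$ and $2n$ times. These segments fit in the budget because $Pn^2\le\tau^2\le T$. Chernoff's bounds give $\mathbb P(\mathcal G)\ge1-4Pne^{-n/8}\ge1/2$.

We construct an instance with $0<\Delta_0=O(\kappa\sqrt{L/\ell})$ such that
$$
\sum_{k<K}\mathbf 1\{s_k=s\}\|\nabla f(w_k)\|^2\ge\frac{2\kappa^2n^2}{P}\quad\text{on }\mathcal G. \tag{13}
$$
If a read prescribed below would be older than $\delta_s$, the rule switches permanently to fresh reads. It is therefore always admissible.

**Case 1: $r=s$.** Take $f=\kappa y^2$ and $y_0=1$, noting that $2\kappa\le L$. Group the updates of stage $s$ into phases of $n$ updates. Within a phase, always read the value of $y$ at its start. Each phase moves $y$ from $\pm1$ to $\mp1$ in equal steps.

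On $\mathcal G$, each of the first $n$ phases lasts at most $3nS\le\delta_s$ iterations. At least $n/4$ of its updates start from $|y|\ge1/2$, where $|f'|\ge\kappa$. This gives (13).

**Case 2: $r\ne s$.** Set $R=2000\sqrt{L/\ell}$ and
$$f(x,y)=\kappa\big(x^2/2-\phi_{80}(x)\phi_R(y)\big),\qquad(x_0,y_0)=(79,-1).$$
The derivatives $f_{xx},f_{xy},f_{yy}$ are $O(\kappa R)$, $O(\kappa)$ and $O(\kappa/R)$, respectively. Thus (11) holds, and $\Delta_0=O(\kappa R)$.

Let $k_0=0$, and let $k_i$ be the first $k>k_{i-1}$ with $(-1)^{i+1}y_k\ge1$. Phase $i$ consists of the iterations $k_i\le k<k_{i+1}$. During this phase, read the current $x$ and the old value $\hat y=y_{k_{(i-1)_+}}$. While $|x|\le79$ and $|\hat y|\le2$, the updates of stages $r$ and $s$ are
$$x\leftarrow x+(\hat y-x)/n,\qquad y\leftarrow y+x/n.$$

We prove by induction that, on $\mathcal G$, every phase $i<n$ has three properties:

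- it meets at most $P$ segments;
- it keeps $|x|\le79$ and $|y|\le2000$;
- it ends with $1\le|y|\le2$.

Assume these hold for the earlier phases. During the first $P$ segments meeting phase $i$, the prescribed read is at most $2PnS\le\delta_s$ iterations old, and $|\hat y|\le2$. The $x$-update is a convex combination, so $|x|\le79$. Each $y$-step has size at most $79/n\le1$, which bounds the overshoot at the end of the phase. It remains to bound the duration and $|y|$.

In phase $0$, we have $x+1\ge80(1-1/n)^{2n}\ge5$ during the first segment. Each $y$-update adds at least $4/n$, so the phase ends in that segment.

In an odd phase, $y$ starts in $[1,2]$ and $\hat y\in[-2,-1]$. Up to the end of the twelfth segment meeting the phase, $y\le2+12\cdot2\cdot79=1898$. If the phase is still running, eleven full segments have elapsed, so from then on
$$x\le-1+81e^{-11/2}<-1/2.$$
Now $y$ decreases by at least $1/4$ per segment. The phase therefore meets at most $12+4\cdot1899<P$ segments. Even phases $i\ge2$ are symmetric, which completes the induction.

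In each phase, $y$ travels a distance of at least $2$ in at most $2Pn$ steps of size $|x_k|/n$. By Cauchy–Schwarz, the sum of $x_k^2$ over these steps is at least $2n/P$. Since $|f_y(w_k)|=\kappa|x_k|$, summing over $n$ phases gives (13).

**Combining the cases.** The index $s_k$ is uniform and independent of $w_k$, so the left side of (13) has expectation $T\mathcal E$. Hence $T\mathcal E\ge\kappa^2n^2/P$, and
$$\frac{T\mathcal E}{\Delta_0}\ge\frac{cn}{\gamma}\sqrt{\frac\ell L}\ge\frac{cn}4\sqrt{L\ell}.$$
Since $n\ge(1+\tau)/(8P)$, the lemma follows. ∎

### C.4 Small stepsizes and noise

The next two lemmas hold for both methods. RPD uses fresh reads.

**Lemma C.2.** *For $T\ge1$, some problem with exact gradients and gap $\Delta$ has $\mathcal E\ge\frac\Delta2\min\{L,\frac1{2\gamma T}\}$.*

*Proof.* Take $f=\mu x^2/2$ with $\mu=\min\{L,1/(2\gamma T)\}$ and $x_0=\sqrt{2\Delta/\mu}$. For PD, induction gives $x_0\ge x_t\ge(1-\gamma\mu t)x_0\ge x_0/2$. For RPD, $\mathbb Ex_k=(1-\gamma\mu/S)^kx_0\ge x_0/2$. In both cases, $\mathcal E\ge\mu^2x_0^2/4=\mu\Delta/2$. ∎

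**Lemma C.3.** *Let $n=\lceil1/(\gamma L)\rceil$. If $T\ge2n$, some problem with variance $\sigma^2$ and gap $0$ has $\mathcal E\ge\sigma^2/(18n)$.*

*Proof.* Take $f_{1,2}=\mu x^2/2\pm\sigma x$ with $\mu=1/(\gamma n)\le L$ and $x_0=0$. For PD, there are independent uniform signs $\varepsilon_i$ with
$$\gamma\sigma\sum_{i=t}^{t+n-1}\varepsilon_i=x_t-x_{t+n}-\frac1n\sum_{i=t}^{t+n-1}x_{(i-\tau_r)_+}.$$
Squaring and using Cauchy–Schwarz,
$$n\gamma^2\sigma^2\le3\,\mathbb E\Big[x_t^2+x_{t+n}^2+\frac1n\sum_{i=t}^{t+n-1}x_{(i-\tau_r)_+}^2\Big].$$
Sum over $0\le t<T-n$. Since $x_0=0$, we obtain $(T-n)n\gamma^2\sigma^2\le9\sum_{t<T}\mathbb Ex_t^2$. Multiplying by $\mu^2/(9T)$ gives the claim.

For RPD, put $\beta=2/n-1/n^2$. Then $\mathbb Ex_{k+1}^2=(1-\beta/S)\mathbb Ex_k^2+\gamma^2\sigma^2/S$. For $k\ge nS$, it follows that
$$\mathbb Ex_k^2\ge(1-e^{-1})\gamma^2\sigma^2/\beta\ge n\gamma^2\sigma^2/4.$$
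At least half of the indices $k<K$ satisfy $k\ge nS$, so $\mathcal E\ge\sigma^2/(8n)$. ∎

### C.5 Proof of Theorem 5.2

It suffices to obtain each of the two terms on some instance.

For the depth term, use Theorem 5.1 or Lemma C.1 when $\gamma\Lambda\ge C$. When $\gamma\Lambda<C$, use Lemma C.2 and $L\ge\Lambda/T$.

For the noise term, put $\eta=\sigma\sqrt{L\Delta/T}\le L\Delta$. If $\eta\le4L\Delta/T$, the depth term already suffices. Otherwise $T>4$ and $\eta\le\sigma^2$, and there are two cases.

- If $\gamma\le4\Delta/(\eta T)$, Lemma C.2 gives $\mathcal E\ge\eta/16$.
- If $\gamma>4\Delta/(\eta T)$, then $1/(\gamma L)<\sigma^2/(4\eta)\le T/4$. Hence $n=\lceil1/(\gamma L)\rceil$ is at most both $T/2$ and $2\sigma^2/\eta$. Lemma C.3 gives $\mathcal E\ge\eta/36$. ∎

**Remark C.4 (Tightness under the hypotheses of (1)).** Consider RPD with $L_s\equiv L$, $\delta_s\equiv\delta$, $\gamma\le1/L$ and $G^2\ge2L\Delta$. We may take $r=s$. The iterates in Lemmas C.1 and C.2 then never exceed their initial absolute value, so their gradients are at most $\sqrt{2L\Delta}\le G$.

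In Lemma C.3, place a copy with noise $\pm G/2$ in every stage. Each coordinate keeps $|\mu x|\le G/2$, so all sampled block gradients are at most $G$. The contributions to $\mathcal E$ add. Theorem 5.2 therefore holds in the bounded-gradient class with $\sigma^2=SG^2/4$, matching (7).

## Appendix D. Convex Objectives and Stage-wise Stepsizes

*Proof of Proposition 5.3.* Let $w_\star$ be a minimizer and $v_t=\nabla f(z_t)$. Co-coercivity of the gradient of a smooth convex function gives $\langle v_t,z_t-w_\star\rangle\ge\|v_t\|_*^2$. Hence
$$\|w_{t+1}-w_\star\|^2\le\|w_t-w_\star\|^2-2\gamma\|v_t\|_*^2+2\gamma\langle v_t,z_t-w_t\rangle+\gamma^2\|v_t\|^2.$$
Substitute $z_t^{(s)}-w_t^{(s)}=\gamma\sum_{i=(t-\tau_s)_+}^{t-1}v_i^{(s)}$, apply $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$, and sum over $t$:
$$\sum_s\gamma\Big(\frac2{L_s}-\gamma(2\tau_s+1)\Big)\sum_{t<T}\|v_t^{(s)}\|^2\le\|w_0-w_\star\|^2.$$
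Every coefficient is positive, so $v_t\to0$. It follows that $w_t-z_t\to0$ and $\nabla f(w_t)\to0$. ∎

*Proof of Corollary 5.4.* In the variables $w^{(s)}/\sqrt{\gamma_s}$, the method is PD with stepsize $1$. The $L$-smooth functions become exactly the functions with stage-wise constants $\gamma_sL$. For these constants, $\Lambda=\theta$ and $\Lambda_{\rm low}=L\max_s(1+\tau_s)\gamma_s$.

If $\theta\le1/5$, Theorem 4.2 with $\sigma=0$ shows that the squared gradient norms are summable. The other two claims follow from Theorem 5.1 and Proposition 5.3. ∎

## Appendix E. Lower Bound on the 1F1B Timeline

We use two published results.

**Fact E.1** (Carmon et al., 2020; stated as Lemma 2 in Arjevani et al., 2023). For every $N$ there is a $152$-smooth $\Psi_N:\mathbb R^N\to\mathbb R$ with $\Psi_N(0)-\inf\Psi_N\le12N$ and the following properties. If $x$ is supported on the first $j$ coordinates, then $\nabla\Psi_N(x)$ is supported on the first $j+1$. If $x_N=0$, then $\|\nabla\Psi_N(x)\|>1$.

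**Fact E.2** (Arjevani et al., 2023, Theorem 1). There are absolute constants $c_0,c_1>0$ such that, for $L,\Delta,\sigma>0$ and $\epsilon\le c_1\sqrt{L\Delta}$, the following holds. For some $L$-smooth function with gap at most $\Delta$ and some unbiased oracle with variance at most $\sigma^2$, every zero-respecting algorithm needs at least $c_0L\Delta\sigma^2/\epsilon^4$ queries to reach $\mathbb E\|\nabla f\|\le\epsilon$.

*Proof of Theorem 5.5.* Let $s$ attain $\Lambda_{\rm low}$, and put $N=\lceil T/(1+\tau_s)\rceil+1\le3T/(1+\tau_s)$. Use exact gradients of
$$f(w)=\frac{L_s\lambda^2}{152}\Psi_N(w^{(s)}/\lambda),\qquad\lambda^2=\frac{152\Delta}{12NL_s}.$$
This function satisfies Assumption 3.1 with $\Delta_0\le\Delta$. By induction, $g_t^{(s)}$ is supported on the first $\lfloor t/(1+\tau_s)\rfloor+1$ coordinates. For $t<T$, this number is at most $N-1$. The last coordinate of $\hat w^{(s)}$ is therefore zero, and
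$$\|\nabla f(\hat w)\|^2\ge\frac{L_s\Delta}{1824N}\ge\frac{c\Lambda_{\rm low}\Delta}{T}.$$

For the noise term with $\sigma>0$, place the instance of Fact E.2 in a stage with $L_r=L$. Take $\epsilon^2=c\,\sigma\sqrt{L\Delta/T}\le cL\Delta$. For small enough $c$, the fact applies and requires more than $T+1$ queries. Counting $\hat w$ as the last query gives $\mathbb E\|\nabla f(\hat w)\|^2\ge\epsilon^2$. The worse of the two instances proves the theorem. ∎

## Appendix F. Analysis of Partial Flushing

*Proof of Theorem 6.1.*

**Feasibility.** Suppose the last microbatch of round $i$ occupies slot $t$. The next round starts in slot $t'=t+S-a_i+1$. Every updated stage has $\tau_s\le S-a_i$, so $t<t'-\tau_s$. That stage has therefore received all the gradients it needs before slot $t'$. The other stages do not change. All updates are linear combinations of received gradients, so the method is zero-respecting.

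**One round.** First consider the process with independent $a_i$, before any redrawing. Stage $s$ is updated with probability $q_s$, independently of $\bar g_i$, and $L_s\le Lq_s$. Write $\mathbb E_i$ for expectation given the earlier rounds. By (9),
$$
\mathbb E_if(u_{i+1})\le f(u_i)-\frac{\|\nabla f(u_i)\|^2}{L}+\frac{\mathbb E_i\|\bar g_i\|^2}{2L}
\le f(u_i)-\frac{\|\nabla f(u_i)\|^2}{2L}+\frac{\sigma^2}{2Lb}. \tag{14}
$$
The expected length of a round is $\bar n=b-1+\sum_sq_s=b-1+\Lambda_{\rm PF}/L$.

**The fixed budget.** Let $N\le T+1$ be the least number of rounds whose total length exceeds $T$. The event $\{i<N\}$ depends only on $a_0,\dots,a_{i-1}$, so Wald's identity gives $\bar n\,\mathbb EN>T$.

Redrawing conditions on the event $\{I<N\}$. Multiplying (14) by $\mathbf 1\{i<N\}$ and summing therefore yields
$$\mathbb E\|\nabla f(\hat w)\|^2=\frac{\mathbb E\sum_{i<N}\|\nabla f(u_i)\|^2}{\mathbb EN}\le\frac{2L\Delta_0}{\mathbb EN}+\frac{\sigma^2}b\le\frac{2\Lambda_{\rm PF}\Delta_0}T+\frac{2L\Delta_0(b-1)}T+\frac{\sigma^2}b.$$
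For the stated $b$, each of the last two terms is at most $\sigma\sqrt{2L\Delta_0/T}$. This proves the rate.

**Comparison of the coefficients.** Put $n=S-s+1$. The last $n$ terms of $\Lambda_{\rm PF}$ are each at least $L_s$, so $\Lambda_{\rm low}\le\Lambda_{\rm PF}$. Every $r\le s$ has $1+\tau_r\ge n$, which gives
$$Lq_s\le\frac{\Lambda_{\rm low}}n,\qquad Lq_s\le\min\Big\{L,\frac{\Lambda^2}{Ln^2}\Big\}.$$
Summing the first inequality gives $\Lambda_{\rm PF}\le(1+\ln S)\Lambda_{\rm low}$. Summing the second gives
$$\Lambda_{\rm PF}\le\int_0^\infty\min\Big\{L,\frac{\Lambda^2}{Lx^2}\Big\}\,dx=2\Lambda.\qquad∎$$
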